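\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Reduce}{\mathrm{Reduce}}

\begin{document}

\title{S2B2: Near-Minimax Best Beam Identification via Pencil Beams in Multipath Millimeter Wave Systems with Planar and Two-Sided Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Before a millimeter wave (mmWave) link carries data, it must choose one of $K$ pencil beams from noisy measurements of received signal strength. Unimodal bandit algorithms address this task for a single path and a linear array. We treat a fixed number $L$ of paths with arbitrary gains and angles, and uniform arrays with $d$ steering axes, each sufficiently large. This covers linear and planar arrays at one or both ends of the link. Among policies that probe with pencil beams, we determine the minimax probability of missing the best beam by more than a fixed factor in power, up to constants and a factor $\log^{d-1}K$ in the budget. The result holds for every budget and every beamformed signal-to-noise ratio (SNR) between $1$ and $K^{2-\eta}$, for any fixed $\eta>0$. For a square planar array at fixed per-antenna SNR and confidence, order $K^{1-1/(2\lfloor\sqrt L\rfloor)}$ slots are sufficient and, up to a factor $\log K$, necessary. The power of $K$ thus changes only when the number of paths reaches a perfect square. Our algorithm, Sidelobe Search for Best Beam (S2B2), uses a twice oversampled codebook and knows neither $L$ nor the SNR. Its analysis rests on an uncertainty principle that limits how well $L$ paths can cancel their sidelobes along several axes at once.
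\end{abstract}

\begin{IEEEkeywords}
mmWave, bandit learning, pure exploration, multipath, planar arrays
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Millimeter wave systems compensate for heavy path loss with large antenna arrays, and large arrays have narrow beams. A base station (BS) and a user equipment (UE) must therefore perform beam alignment (BA) during the initial access (IA) phase. Sweeping all $K$ beams becomes expensive as arrays grow. This has led to wide interest in finding the best narrow beam after measuring only some of them, a task that is also studied in standardization \cite{3gpp}.

Ghosh, Rahman, Hanawal and Zlatanov \cite{ub3} cast BA as a fixed-budget bandit problem whose arms are the discrete Fourier transform (DFT) beams of a linear array. If the mean received signal strength (RSS) is unimodal and adjacent means differ by at least $D_L$, their algorithm UB3 errs with probability $O(\log K\exp(-cTD_L^2))$ after $T$ slots. They stress that $K$ does not appear in the exponent. They leave multipath channels open, and they do not analyze steering at both ends.

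The length of the IA phase that a real link needs does not follow from this bound, for three reasons. First, the gap itself depends on $K$. For a single path with peak power normalized to one, $D_L=O(K^{-3})$ (Remark~\ref{rem:gap}). Second, several paths destroy unimodality, and their sidelobes can cancel, which hides the peak from every distant beam. Third, deployed arrays are usually planar, and often both ends steer, so the beam space has up to four axes.

We study the problem in the physical channel itself, with no unimodality or gap assumption. The number of axes turns out to change the role of multipath. On one axis, $a$ paths can make the sidelobe amplitude decay as the $a$-th power of the distance from the peak. Achieving decay orders $a_1,\dots,a_d$ on $d$ axes takes the \emph{product} $a_1\cdots a_d$ of paths, and a policy can approach the peak along the axes of slowest decay. The main difficulty is that paths may be spread over many angular scales, so that the decay orders change from one scale to the next. We prove that such channels are no harder, up to logarithms, than a rectangular cluster of paths.

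Our contributions are listed below. Throughout, $d$ and $L$ are fixed, all axes are large enough, and the goal is a beam within a fixed factor of the best. We write $S$ for the SNR of the best beam.
\begin{itemize}
\item In Sec.~\ref{sec:algo} we give the algorithm S2B2. It uses only RSS values of twice oversampled DFT beams.
\item In Sec.~\ref{sec:analysis} we define an explicit function $W$ of the array shape and of $L$. For $1\le S\le K^{2-\eta}$, we prove that S2B2 errs with probability at most $C\exp(-cS/W(K/T)^2)$ on every $L$-path channel.
\item We prove a minimax lower bound of the same form, with $T$ replaced by $T\log^{d-1}K$. It holds for all adaptive pencil-beam policies, even with arbitrary steering angles and access to the signal phase. We also show that the limit $K^2$ on the SNR cannot be raised to a higher power for all $L$.
\item In Sec.~\ref{sec:arrays} we evaluate the minimax budget for axes of equal size at fixed per-antenna SNR. Up to logarithms, three paths cost no more than one for a planar array, and seven paths cost no more than one for a pair of planar arrays.
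\end{itemize}

\subsection{Related Work}
Bandit methods for BA exploit unimodality \cite{uba,ub3}, or smoothness and correlation among nearby beams \cite{hba,wei}. The last two papers allow multipath. The first bounds regret, and the second bounds the stopping time as the error level tends to zero. Best arm identification in abstract unimodal bandits is studied further in \cite{tmlr,poiani,bala}, and regret in multimodal bandits in \cite{multi}. Poiani et al.\ \cite{poiani} show that a flat profile with one spike forces a cost linear in $K$ at fixed confidence. Our results quantify how close to such a spike an $L$-path channel can come.

Exhaustive, hierarchical and two-stage searches are analyzed for a single path in \cite{liu,otss}. Hierarchical beams \cite{chiu} and multi-armed beams \cite{agile} can give budgets logarithmic in $K$. They require other beam shapes, and our lower bounds do not apply to them. We know of no earlier matching bounds for pencil beams under multipath with planar arrays or beam pairs.

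We use several known tools. Our elimination routine is a variant of median elimination and sequential halving \cite{emm,kks}. The probes are Halton points \cite{halton}, which are known to meet all large boxes \cite{rt}. The hard channels are products of cosine-power windows \cite{harris}, and the change of measure is standard \cite{kcg}. Bounding the number of terms in a sum by the rank of a Hankel matrix is the classical catalecticant method \cite{ik}, and products of exponents appear in the same way in ranks of monomials \cite{rs}. The new step is to apply that method uniformly across scales and to join the scales along a curve of boxes (Theorem~\ref{thm:side}).

\section{Problem Setup}\label{sec:setup}
\subsection{System Model}
The system has $d$ steering axes with $n_1,\dots,n_d$ uniformly spaced elements, and $K=n_1\cdots n_d$. A linear array serving a quasi-omnidirectional UE, as in \cite{ub3}, has $d=1$. A planar array, or a linear array at each end, has $d=2$. A planar array facing a linear or a planar array has $d=3$ or $d=4$. When both ends steer, a beam means a beam pair, and one policy controls both ends.

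Spatial angles are measured in units of the DFT spacing. With $\iota=\sqrt{-1}$, the \emph{pencil beam} steered to $x\in\R^d$ is the unit vector
\[
\mathbf b(x)=\bigotimes_{i=1}^d \frac1{\sqrt{n_i}}\Big(e^{2\pi\iota x_i(k-(n_i-1)/2)/n_i}\Big)_{k=0}^{n_i-1}.
\]
A shift of $x_i$ by $n_i$ changes at most the sign, so we regard $x_i$ modulo $n_i$. The DFT beams are indexed by $\cK=\prod_i\{0,\dots,n_i-1\}$ and form an orthonormal basis.

\subsection{Channel Model}
As in \cite{ub3,hba}, the channel is static during IA and is a sum of at most $L$ steering vectors. After normalization by the noise, the response to the beam $x$ is
\begin{equation}\label{eq:F}
F(x)=\sum_{l=1}^L g_l\prod_{i=1}^d D_{n_i}(x_i-v_{li}),\qquad
D_n(x)=\frac{\sin\pi x}{\pi\psi_n(x)},\qquad \psi_n(x)=\frac n\pi\sin\frac{\pi x}{n}.
\end{equation}
The gains $g_l\in\mathbb C$ and the angles $v_{li}\in\R$ are unknown and arbitrary. Probing $x$ returns the RSS $|F(x)+\xi|^2$, where $\xi\sim\mathcal{CN}(0,1)$ is independent across slots. The SNR of the beam is $\mu(x)=|F(x)|^2$. Let $k^*$ maximize $\mu$ over $\cK$, and put $M=|F(k^*)|$.

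\begin{rem}\label{rem:gap}
For $d=L=1$, the ratio $\mu(k)/M^2$ equals $A/\psi_K(k-v_{11})^2$ on the integers $k\ne k^*$, with $A\le1/4$. At distance at least $K/4$ from the path, this function has slope $O(K^{-3})$. This gives the estimate of $D_L$ in Sec.~\ref{sec:intro}.
\end{rem}

\subsection{Problem Formulation}
A policy probes at most $T$ pencil beams, adaptively and possibly at random, and outputs $\hat k\in\cK$. The two best beams may be arbitrarily close in power. We therefore fix $\gamma\in(0,1)$ and call the output \emph{correct} if $\mu(\hat k)\ge\gamma M^2$. When all other DFT beams are below $\gamma M^2$, this is exact identification. The minimax error probability is
\[
P^*(T)=\inf_{\text{policies}}\ \sup_{F:\,M^2\ge S}\ \Pr\big(\mu(\hat k)<\gamma M^2\big),
\]
where $F$ ranges over the responses \eqref{eq:F}. Since the array gain is $K$, we call $\rho=S/K$ the per-antenna SNR.

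\begin{assu}\label{as:1}
The parameters $d$, $L$, $\gamma$ and $\eta\in(0,1)$ are fixed, $S\ge1$, and $\min_i n_i\ge n_0$ for a sufficiently large $n_0=n_0(d,L,\gamma,\eta)$.
\end{assu}
This assumption is in force in all results. The letters $c,C$ denote positive constants that depend only on $d,L,\gamma,\eta$ and may change from line to line.

Let $|x|_n$ be the distance from $x$ to $n\Z$. The function $\psi_n$ is $1$-Lipschitz and satisfies $\frac2\pi|x|_n\le|\psi_n(x)|\le|x|_n$. We put
\[
\br{x}_n=\max\{1,|x|_n\},\qquad \Pi(x)=\prod_{i=1}^d\br{x_i}_{n_i},\qquad r^a=\prod_{i=1}^d r_i^{a_i}.
\]
Thus $\Pi(x-y)$ is the volume of the smallest box with sides at least one that contains $x$ and $y$. All boxes are axis-parallel.

\section{Algorithms}\label{sec:algo}
The sidelobes of the best beam will be shown to be visible on a large box of unknown shape. S2B2 therefore probes a set that meets all large boxes. It keeps the strongest probes and then probes a denser set near them, with nearness measured by $\Pi$.

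Let $\mathsf p_i$ be the $i$-th prime. For $k=0,1,\dots$, the Halton point $\zeta^{(k)}\in[0,1)^d$ has as its $i$-th coordinate the base-$\mathsf p_i$ expansion of $k$ reflected about the radix point. Define
\[
\cH(N)=\Big\{\big(\lfloor n_i\zeta_i^{(k)}\rfloor+\sigma_i/2\big)_{i=1}^d:\ 0\le k<N,\ \sigma\in\{0,1\}^d\Big\}.
\]
This set has at most $2^dN$ beams, all in the twice oversampled DFT codebook.

The routine $\Reduce(B,s,\nu)$ shortens a list $B$ to at most $s$ beams. In rounds $k=0,1,\dots$, as long as $|B|>s$, it probes each beam of $B$ exactly $2^k\nu$ times. It then keeps the $\max\{s,\lceil|B|/4\rceil\}$ beams with the largest average RSS in that round. Ties are broken arbitrarily, here and below.

\begin{algorithm}[h]
\caption{Sidelobe Search for Best Beam (S2B2)}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, $n_1,\dots,n_d$ and $\eta$.
\STATE $J\leftarrow\lceil5/\eta\rceil$ and $N\leftarrow\lfloor T/(2^{d+2}(J+1))\rfloor$.
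\STATE If $N=0$, output any DFT beam and stop.
\STATE If $N\ge K$, output $\Reduce(\cK,1,\lfloor T/(4K)\rfloor)$ and stop.
\STATE $V\leftarrow K/N$ and $s\leftarrow\lceil NK^{-2/J}\rceil$.
\STATE $\cH_j\leftarrow\cH(\lceil NV^{j/J}\rceil)$ for $0\le j<J$; \ $\cH_J\leftarrow\cK$; \ $B_0\leftarrow\cH_0$.
\FOR{$j=0$ to $J-1$}
\STATE $B_j'\leftarrow\Reduce(B_j,s,1)$.
\STATE $B_{j+1}\leftarrow$ the $N$ beams $x\in\cH_{j+1}$ with the smallest $\min_{y\in B_j'}\Pi(x-y)$, or all of $\cH_{j+1}$ if it has fewer.
\ENDFOR
\STATE \textbf{Output:} $\Reduce(B_J,1,1)$.
\end{algorithmic}
\end{algorithm}

If round $k$ of $\Reduce$ is run on an initial list $B$, it probes $\lceil|B|/4^k\rceil\ge2$ beams, and this is at most $2|B|/4^k$. A call therefore takes at most $4\nu|B|$ slots, so S2B2 respects the budget $T$.

\section{Analysis}\label{sec:analysis}
Both bounds are expressed through one function.

\begin{defi}\label{def:W}
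Let $\mathcal A$ be the set of vectors $a$ of $d$ positive integers with $a_1\cdots a_d\le L$. For $1\le V\le K$, put
\[
W_a(V)=\min\Big\{r^a:\ r_i\in[1,n_i],\ \prod_ir_i=V\Big\},\qquad W(V)=\max_{a\in\mathcal A}W_a(V).
\]
For $0<V<1$, put $W(V)=\sqrt V$.
\end{defi}

In words, the channel chooses decay orders, and the policy chooses the shape of a box of volume $V$. With $m=\lfloor L^{1/d}\rfloor$, we have
\begin{equation}\label{eq:Wm}
W(V)=V^m\qquad\text{for }1\le V\le\min_in_i,
\end{equation}
because in this range $W_a(V)=V^{\min_ia_i}$. Shrinking or stretching a minimizer gives
\begin{equation}\label{eq:Wa}
\lambda W_a(V)\le W_a(\lambda V)\le\lambda^LW_a(V)\qquad(1\le V\le\lambda V\le K).
\end{equation}
Hence $W$ is continuous and strictly increasing, $W(V)\ge V$, and
\begin{equation}\label{eq:Wd}
\sqrt\lambda\,W(V)\le W(\lambda V)\le\lambda^LW(V)\qquad(0<V\le\lambda V\le K).
\end{equation}

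\subsection{Upper Bound for Algorithm S2B2}
We begin with the uncertainty principle. It provides a chain of visible sidelobes that leads to the best beam.

\begin{thm}\label{thm:side}
There is a constant $\Lambda=\Lambda(d,L)$ with the following property. For every nonzero response \eqref{eq:F} and every $1\le V\le K/\Lambda$, there are boxes $\cR_\tau$, $0\le\tau\le1$, that are centered at $k^*$, increase with $\tau$, and have sides at least one and volume at most $CV^\tau$, such that
\[
\max_{y\in\cR_\tau\cap\cH(N)}|F(y)|\ge c\,M\,W(V)^{-\tau}\qquad\text{for every integer }N\ge K/V^\tau .
\]
\end{thm}
\begin{proof}See Appendix B.\end{proof}

\begin{thm}\label{thm:upper}
Let $S\le K^{2-\eta}$ and $T\ge1$. On every channel with at most $L$ paths and $M^2\ge S$, the output of S2B2 satisfies
\[
\Pr\big(\mu(\hat k)<\gamma M^2\big)\le C\exp\left(-\frac{cS}{W(K/T)^2}\right).
\]
\end{thm}
\begin{proof}See Appendix C.\end{proof}

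\subsection{Lower Bound for Pencil-Beam Policies}
\begin{thm}\label{thm:lower}
The following bounds hold for every $T\ge1$, even if the policy observes $F(x)+\xi$ itself.
\begin{enumerate}
\item[(a)] $P^*(T)\ge\frac14\exp\Big(-CS\big/W\big(K/(T\log^{d-1}K)\big)^2\Big)$.
\item[(b)] $P^*(T)\ge\frac14\exp(-CST/K)$.
\item[(c)] If $L\ge m(m+1)^{d-1}$ and $T\le K$, then $P^*(T)\ge\frac14\exp\big(-CS(T/K)^{2m}\big)$.
\end{enumerate}
\end{thm}
\begin{proof}See Appendix D.\end{proof}

Part (b) matches Theorem~\ref{thm:upper} for $T\ge K$. There the exponent is of order $\rho T$, which is free of $K$. For $K/\min_in_i\le T\le K$, the exponent is instead $S(T/K)^{2m}$, up to logarithms in general and up to constants under the condition of (c).

\begin{cor}\label{cor:budget}
Let $S\le K^{2-\eta}$ and $0<\delta\le1/8$. Let $T^*$ be the least budget with $P^*(T^*)\le\delta$, and put $Z=\sqrt{S/\log(1/\delta)}$. Then
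\[
\frac{c}{\log^{d-1}K}\cdot\frac K{W^{-1}(Z)}\ \le\ T^*\ \le\ C\,\frac K{W^{-1}(Z)}.
\]
\end{cor}
\begin{proof}
If $T=\lceil\lambda K/W^{-1}(Z)\rceil$ with $\lambda\ge1$, then $W(K/T)\le Z/\sqrt\lambda$ by \eqref{eq:Wd}. Theorem~\ref{thm:upper} bounds the error by $C\delta^{c\lambda}$, which is at most $\delta$ for a large constant $\lambda$. Conversely, $\log\frac1{4\delta}\ge\frac13\log\frac1\delta$, so Theorem~\ref{thm:lower}(a) gives $W(K/(T^*\log^{d-1}K))\le CZ$. Apply \eqref{eq:Wd} again.
\end{proof}

The restriction on $S$ reflects a real effect. At very high SNR, the sidelobes of one path can mask those of the others, because the RSS detects a small signal in quadrature only at second order.

\begin{thm}\label{thm:mask}
Let $d=1$, $L\ge2$ and $T\le K/(96L)$. With RSS feedback,
\[
P^*(T)\ge\tfrac14\exp\big(-CSK^2(T/K)^{4L-4}\big).
\]
\end{thm}
\begin{proof}See Appendix D.\end{proof}

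For $S=K^{2+\eta}$ and $\delta=1/8$, this gives $T^*\ge cK^{1-(4+\eta)/(4L-4)}$. If $L>2+4/\eta$, that exceeds $K/W^{-1}(\sqrt S)=K^{1-(2+\eta)/(2L)}$ by a power of $K$. So Corollary~\ref{cor:budget} cannot be extended to $S=K^{2+\eta}$ for all $L$.

\begin{rem}\label{rem:dft}
Some oversampling is necessary. If probes are confined to $\cK$, a single path aligned with a DFT beam is invisible from all other beams. The minimax error is then at least $1/4$ for $T\le K/4^{d+1}$, at any SNR (Appendix D).
\end{rem}

\section{Budgets for Standard Arrays}\label{sec:arrays}
For $1\le Z\le K$, Definition~\ref{def:W} gives
\[
W^{-1}(Z)=\min_{a\in\mathcal A}\ \max\Big\{\prod_ir_i:\ r_i\in[1,n_i],\ r^a\le Z\Big\}.
\]
The inner maximum fills the axes in increasing order of $a_i$. Let all $n_i$ equal $n$, and fix $\rho$ and $\delta$, so that $Z$ is of order $n^{d/2}$. Table~\ref{tab} lists the resulting budgets.

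\begin{table}[h]
\centering
\caption{Minimax budget for equal axes and fixed $\rho,\delta$, up to a factor $O(\log^{d-1}K)$.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l c l l}
\hline\hline
Arrays & $d$ & Paths & Budget $T^*$\\ \hline
Linear & 1 & all $L$ & $K^{1-1/(2L)}$\\ \hline
Planar, or linear--linear & 2 & all $L$ & $K^{1-1/(2\lfloor\sqrt L\rfloor)}$\\ \hline
Planar--linear & 3 & $L\le3$ & $K^{1/2}$\\
 & & $4\le L\le7$ & $K^{7/12}$\\
 & & $L\ge8$ & $K^{1-1/(2\lfloor L^{1/3}\rfloor)}$\\ \hline
Planar--planar & 4 & $L\le7$ & $K^{1/2}$\\
 & & $8\le L\le15$ & $K^{5/8}$\\
 & & $L\ge16$ & $K^{1-1/(2\lfloor L^{1/4}\rfloor)}$\\
\hline\hline
\end{tabular}
\end{table}

The rows with $m\ge d/2$ follow from \eqref{eq:Wm}. In the two rows with budget $K^{1/2}$, every $a\in\mathcal A$ has two entries equal to one, so $W^{-1}(n^{d/2})=n^{d/2}$. In the remaining two rows, the two smallest entries of $a$ are at most $1$ and $2$, with equality for $a=(1,2,\dots,2)$. Hence $W^{-1}(n^{d/2})=n^{1+(d-2)/4}$.

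By Theorem~\ref{thm:lower}(c), the row $d=2$ is exact up to constants when $L\ge m(m+1)$. In particular, a square planar array with two or three paths needs $\Theta(\sqrt K)$ slots. A linear array with the same number of antennas needs $\Theta(K^{3/4})$ and $\Theta(K^{5/6})$ slots, respectively.

\section{Conclusion and Future Work}
For a fixed number of paths, large axes and $1\le S\le K^{2-\eta}$, we determined the minimax budget of pencil-beam alignment up to a factor $O(\log^{d-1}K)$. It is governed by the rectangular clusters that $L$ paths can form, and S2B2 attains it without estimating the channel.

Three questions remain. We have removed the logarithmic gap only in the cases of Theorem~\ref{thm:lower}(b) and (c). We have no matching upper bound for Theorem~\ref{thm:mask}. Finally, our results are worst-case scaling laws, and one constant comes from compactness, so they do not predict performance at a particular array size.

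\section{Appendix}
\subsection{Auxiliary Lemmas}

\begin{lem}\label{lem:decay}
Every response \eqref{eq:F} satisfies $|F(x)|\le CM\prod_i\big(\min_l\br{x_i-v_{li}}_{n_i}\big)^{-1}$ for all $x\in\R^d$.
\end{lem}
\begin{proof}
With all coordinates but $x_i$ fixed, $F$ is a one-axis response with angles $v_{1i},\dots,v_{Li}$. It therefore suffices to prove the case $d=1$ and apply it to each axis in turn. We drop the axis subscripts.

Put $Q(x)=\prod_l\psi(x-v_l)$. Expanding $\sin\pi(x-v_l)$ gives
\[
Q(x)F(x)=P_0(x)\cos\pi x+P_1(x)\sin\pi x,
\]
where $P_0,P_1$ are homogeneous polynomials of degree $L-1$ in $\cos(\pi x/n)$ and $\sin(\pi x/n)$. Choose integers $y_1,\dots,y_L$, distinct modulo $n$, with $|y_l-v_l|\le L$. Lagrange interpolation gives
\[
P_0(x)=\sum_jP_0(y_j)\prod_{l\ne j}\frac{\psi(x-y_l)}{\psi(y_j-y_l)}.
\]
We have $|P_0(y_j)|\le M|Q(y_j)|$ and $|\psi(y_j-v_j)|\le L$. For $l\ne j$, we have $|\psi(y_j-v_l)|\le|\psi(y_j-y_l)|+L\le C|\psi(y_j-y_l)|$. If $\min_l|x-v_l|_n\ge1$, then likewise $|\psi(x-y_l)|\le C|\psi(x-v_l)|$. For such $x$,
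\begin{equation}\label{eq:P0}
|P_0(x)/Q(x)|\le CM/\min_l|x-v_l|_n .
\end{equation}
This proves the lemma at integers, so $\sum_{k\in\cK}|F(k)|^2\le CM^2$. Now $F(x)$ is the inner product of a fixed vector with the unit vector $\mathbf b(x)$, and the DFT beams form an orthonormal basis. Hence $|F(x)|\le CM$ for all real $x$. Repeating the interpolation with nodes in $\Z+\frac12$ then gives \eqref{eq:P0} for $P_1$, which completes the proof.
\end{proof}

\begin{lem}\label{lem:net}
There is a constant $C_d$, depending only on $d$, such that:
\begin{enumerate}
\item[(i)] every box with sides in $[4,n_i]$ and volume at least $C_dK/N$ contains a point of $\cH(N)$ in each coset $\Z^d+\sigma/2$, $\sigma\in\{0,1\}^d$;
\item[(ii)] for $y\in\R^d$ and $Z\ge1$, at most $C_d(1+NZ/K)\log^{d-1}K$ points $x\in\cH(N)$ satisfy $\Pi(x-y)\le Z$. The same bound, with $N=K$, holds for $\cK$.
\end{enumerate}
\end{lem}
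\begin{proof}
Call a box $\prod_i[h_i\mathsf p_i^{-e_i},(h_i+1)\mathsf p_i^{-e_i})\subseteq[0,1)^d$ with integers $h_i,e_i\ge0$ elementary. By the Chinese remainder theorem, an elementary box of volume $v$ contains $\zeta^{(k)}$ exactly when $k$ lies in one residue class modulo $1/v$. It thus contains between $\lfloor Nv\rfloor$ and $Nv+1$ of the first $N$ points. Every box on the unit torus contains an elementary box of comparable volume. It is also covered by a bounded number of elementary boxes of no larger volume. Rounding and adding $\sigma/2$ moves each scaled coordinate by less than one. Shrinking the given box by one at each face now proves (i).

For (ii), split the region according to the integers $e_i$ with $2^{e_i}\le\br{x_i-y_i}_{n_i}<2^{e_i+1}$ for $i<d$. There are $O(\log^{d-1}K)$ nonempty pieces. Each lies in a box of volume $O(Z)$, even after enlargement by one at each face. Such a box contains $O(1+NZ/K)$ scaled Halton points and $O(Z)$ points of $\cK$.
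\end{proof}

\begin{lem}\label{lem:reduce}
Run $\Reduce(B,s,\nu)$ with $\nu\ge1$, and let $y\in B$ satisfy $\mu(y)\ge b>0$.
\begin{enumerate}
\item[(i)] If at most $s/2$ beams of $B$ have $\mu>b/2$, then $y$ is discarded with probability at most $Ce^{-cb}$.
\item[(ii)] If $s=1$ and $b\ge1$, then the output has $\mu<\gamma b$ with probability at most $Ce^{-c\nu b}$.
\end{enumerate}
\end{lem}
\begin{proof}
An RSS sample $Y$ of a beam with SNR $\mu$ satisfies, for $|\theta|\le1/2$,
\[
\log\mathbb E e^{\theta Y}=-\log(1-\theta)+\frac{\mu\theta}{1-\theta}\le(1+\mu)(\theta+2\theta^2).
\]
Condition on the list at the start of round $k$. Fix levels $b_+>b_-\ge0$ and one beam in the list with $\mu\ge b_+$. Call a beam weak if $\mu\le b_-$. Say that a beam passes if its average RSS exceeds $1+(b_++b_-)/2$. Apply Chernoff's bound with $\theta=\pm(b_+-b_-)/(8(1+b_+))$. The chosen beam fails to pass, and any given weak beam passes, each with probability at most
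\[
\varepsilon_k=\exp\left(-\frac{2^k\nu(b_+-b_-)^2}{32(1+b_+)}\right).
\]
By Markov's inequality, with probability at least $1-9\varepsilon_k$, the chosen beam passes and the weak beams that pass form less than one eighth of the list. Call such a round good.

For (i), choose $y$, $b_+=b$ and $b_-=b/2$. In a good round with list size $A$, at most $s/2+A/8\le\max\{s,A/4\}$ beams pass. They are all kept, and $y$ is among them. Here $\varepsilon_k\le\exp(-c2^kb^2/(1+b))$, and $b^2/(1+b)\ge b-1$.

For (ii), put $b_k=b(\gamma+(1-\gamma)(3/4)^k)$, and take $b_+=b_k$ and $b_-=b_{k+1}$. Suppose the list contains a beam with $\mu\ge b_k$ and the round is good. Then a beam with $\mu\ge b_{k+1}$ is kept, since otherwise at least a quarter of the list would be weak and pass. Here $\varepsilon_k\le\exp(-c\nu b(9/8)^k)$.

In both cases, sum over the rounds using $\min\{1,\sum_ke^{-x(9/8)^k}\}\le Ce^{-x}$ for $x>0$.
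\end{proof}

\subsection{Proof of Theorem \ref{thm:side}}
We first prove two lemmas about rational functions. Let $\ell_{li}$, for $l\le L$ and $i\le d$, be nonzero affine functions of one variable, with slopes $\ell_{li}'$. For $h_l\in\mathbb C$, write
\begin{equation}\label{eq:frac}
\sum_{l=1}^L\frac{h_l}{\prod_i\ell_{li}(z_i)}=\frac{P(z)}{q(z)},\qquad q(z)=\prod_{l,i}\ell_{li}(z_i),\qquad P(z)=\sum_\alpha p_\alpha z^\alpha .
\end{equation}
The polynomial $P$ has degree less than $L$ in each variable. For $r\in(0,\infty)^d$, define
\[
\|P\|_r=\max_\alpha|p_\alpha|r^\alpha,\qquad \|\ell_{li}\|_r=\max\{|\ell_{li}(0)|,|\ell_{li}'|r_i\},\qquad
\Phi(r)=\frac{\|P\|_r}{\prod_{l,i}\|\ell_{li}\|_r}.
\]
The number $\Phi(r)$ measures the size of \eqref{eq:frac} at scale $r$. Call $\ell_{li}$ \emph{inner} at $r$ if $|\ell_{li}(0)|\le|\ell_{li}'|r_i$. Let $\kappa_i(r)$ be the number of inner factors on axis $i$. We write $\mathbf1=(1,\dots,1)$.

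\begin{lem}\label{lem:mono}
There is $c_0=c_0(d,L)\in(0,1]$ such that, for every fraction \eqref{eq:frac} with $P\ne0$ and every $r$, some exponent $\alpha$ satisfies
\[
|p_\alpha|r^\alpha\ge c_0\|P\|_r\qquad\text{and}\qquad\prod_{i=1}^d\max\{1,\kappa_i(r)-\alpha_i\}\le L.
\]
\end{lem}
\begin{proof}
By rescaling the variables, the factors and the $h_l$, we may assume that $r=\mathbf1$ and that $P$ and all $\ell_{li}$ have norm one. Call $\alpha$ admissible if it satisfies the second inequality.

Suppose no $c_0$ works. Then there is a sequence of normalized fractions, with a common vector $\kappa$, whose admissible coefficients all tend to zero. Along a subsequence, $\ell_{li}\to\ell_{li}^*\ne0$ and $P\to P^*\ne0$. The $h_l$ need not converge. No admissible monomial occurs in $P^*$. An inner factor has slope of modulus one, so $q_i^*=\prod_l\ell_{li}^*$ has degree $\kappa_i^*\ge\kappa_i$. Put $q^*(z)=\prod_iq_i^*(z_i)$.

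Take $\varrho>0$ larger than the modulus of every zero of every $q_i^*$. On the torus $|z_1|=\dots=|z_d|=\varrho$, the fractions converge uniformly to $P^*/q^*$. For $\beta\in\Z^d$, the moments
\[
I(\beta)=\frac1{(2\pi\iota)^d}\oint z^\beta\,\frac{P(z)}{q(z)}\,dz
\]
over this torus therefore converge to $I^*(\beta)$, the coefficient of $z^{-\beta-\mathbf1}$ in the Laurent series of $P^*/q^*$.

Let $\alpha$ be the lexicographically largest exponent in $P^*$, and fix $\beta=\kappa^*-\alpha-\mathbf1$. The series of $1/q_i^*$ consists of a nonzero multiple of $z_i^{-\kappa_i^*}$ and lower powers. So the lexicographically largest exponent in $P^*/q^*$ is $\alpha-\kappa^*$. It follows that $I^*(\beta)\ne0$, and that $I^*(\beta')=0$ whenever $\beta'$ is lexicographically smaller than $\beta$. Let
\[
\Gamma=\{u\in\Z^d:\ 0\le u_i\le\max\{\beta_i,0\}\}.
\]
In lexicographic order, the matrix $\big(I^*(\beta+u-u')\big)_{u,u'\in\Gamma}$ is triangular with nonzero diagonal. Its rank is $|\Gamma|=\prod_i\max\{1,\kappa_i^*-\alpha_i\}$.

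On the other hand, each term of \eqref{eq:frac} contributes a matrix of rank at most one to $\big(I(\beta+u-u')\big)_{u,u'}$. Indeed, its entry is a constant times the product over $i$ of
\[
\frac1{2\pi\iota}\oint\frac{z_i^{\beta_i+u_i-u_i'}}{\ell_{li}(z_i)}\,dz_i .
\]
If $\beta_i<0$, then $u_i=u_i'=0$ and the integral is a constant. If $\beta_i\ge0$, the power is nonnegative. The integral is then $z_0^{u_i}z_0^{\beta_i-u_i'}/\ell_{li}'$ if $\ell_{li}$ has a zero $z_0$ inside the circle, and it is zero otherwise. In each case it is a function of $u_i$ times a function of $u_i'$.

The matrices along the sequence thus have rank at most $L$, and so does their limit. Hence $|\Gamma|\le L$. Since $\kappa_i\le\kappa_i^*$, the exponent $\alpha$ is admissible. This is a contradiction.
\end{proof}

The decay orders supplied by Lemma~\ref{lem:mono} may differ between scales. The next lemma responds to them one scale at a time. It works because the constraints on $r$ in Definition~\ref{def:W} are convex in $\log r$.

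\begin{lem}\label{lem:path}
Let $P\ne0$ and $1\le V\le K$. There is a coordinatewise nondecreasing curve $r(\tau)$, $0\le\tau\le1$, with $r(0)=\mathbf1$ and
\[
1\le r_i(\tau)\le n_i,\qquad\prod_ir_i(\tau)=V^\tau,\qquad\Phi(r(\tau))\ge c_0^{dL+1}\,\Phi(\mathbf1)\,W(V)^{-\tau}.
\]
\end{lem}
\begin{proof}
Suppose the curve has been built up to time $\tau_0<1$. Put $\kappa=\kappa(r(\tau_0))$, take $\alpha$ from Lemma~\ref{lem:mono} at $r(\tau_0)$, and set $a_i=\max\{1,\kappa_i-\alpha_i\}$. Then $a\in\mathcal A$. Let $\bar r$ attain $W_a(V)$. Continue with
\[
r_i(\tau)=r_i(\tau_0)\,\bar r_i^{\,\tau-\tau_0}
\]
until $\tau=1$ or a new factor becomes inner.

On this segment, the denominator of $\Phi$ is multiplied by exactly $(\bar r^{\kappa})^{\tau-\tau_0}$. The monomial $\alpha$ alone shows that $\|P\|_{r(\tau)}\ge c_0\|P\|_{r(\tau_0)}(\bar r^{\alpha})^{\tau-\tau_0}$. Since $\bar r^{\kappa-\alpha}\le\bar r^a\le W(V)$, we obtain
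\[
\Phi(r(\tau))\ge c_0\,\Phi(r(\tau_0))\,W(V)^{-(\tau-\tau_0)}.
\]
Inner factors stay inner, so there are at most $dL+1$ segments. This proves the bound on $\Phi$. On every segment, $\log r_i$ grows at a rate in $[0,\log n_i]$, and these rates add up to $\log V$. This proves the other claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:side}]
Translate by $k^*$, so that $k^*=0$. This preserves the cosets of $\Z^d$, and Lemma~\ref{lem:net} applies to boxes in any position.

\emph{Step 1: rational form.} For $|x_i|\le n_i/4$, put $z_i=\frac{n_i}\pi\tan\frac{\pi x_i}{n_i}$. Then $1\le dz_i/dx_i\le2$, and
\[
\psi_{n_i}(x_i-v_{li})=\cos\frac{\pi x_i}{n_i}\cdot\ell_{li}(z_i),\qquad
\ell_{li}(z)=z\cos\frac{\pi v_{li}}{n_i}-\psi_{n_i}(v_{li}).
\]
Each $\ell_{li}$ is a nonzero affine function. Expanding the numerators in \eqref{eq:F} gives
\begin{equation}\label{eq:coset}
F(x)\,q(z)\prod_i\cos\frac{\pi x_i}{n_i}=\sum_{\sigma\in\{0,1\}^d}P_\sigma(z)\prod_i\cos\pi\Big(x_i-\frac{\sigma_i}2\Big),
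\end{equation}
where each $P_\sigma/q$ has the form \eqref{eq:frac}. On the coset $\Z^d+\sigma/2$, the right side is $\pm P_\sigma(z)$.

\emph{Step 2: the unit scale.} By Lemma~\ref{lem:decay}, $|F|\le CM$ everywhere. In each variable, $F$ has frequencies in $[-\pi,\pi]$, so Bernstein's inequality gives $|\partial_iF|\le CM$. Hence $|F|\ge M/2$ on a cube $|z_i|\le c\le1$. Choose $z$ in this cube so that each $z_i$ is at distance at least $c/(L+1)$ from the zeros of $\ell_{1i},\dots,\ell_{Li}$. At this point every $|\ell_{li}(z_i)|$ is at least a constant times $\|\ell_{li}\|_{\mathbf1}$, while $|P_\sigma(z)|\le L^d\|P_\sigma\|_{\mathbf1}$. By \eqref{eq:coset}, there is a $\sigma$ for which $P=P_\sigma$ satisfies $\Phi(\mathbf1)\ge cM$. Fix this $\sigma$.

\emph{Step 3: from $\Phi$ to values of $F$.} Let $0<r_i\le n_i/4$. Norms on polynomials of bounded degree are equivalent. After rescaling, this shows that on the real box $|z_i|\le r_i$ we have $\max|P|\ge c\|P\|_r$ and $|\partial_iP|\le C\|P\|_r/r_i$. So $|P|\ge c\|P\|_r$ on a sub-box with proportional sides. In the variables $x$, this sub-box lies in $\prod_i[-r_i,r_i]$ and has sides at least $c_1r_i$, where $c_1=c_1(d,L)$. Also $|q(z)|\le2^{dL}\prod_{l,i}\|\ell_{li}\|_r$ there. By \eqref{eq:coset},
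\begin{equation}\label{eq:value}
|F(x)|\ge c\,\Phi(r)\qquad\text{for all $x\in\Z^d+\sigma/2$ in the sub-box.}
\end{equation}

\emph{Step 4: the boxes.} Choose $\Lambda\ge1$ with $c_1\Lambda\ge4$ and $(c_1/4)^d\Lambda\ge C_d$, and let $n_0\ge4\Lambda$. Take $r(\tau)$ from Lemma~\ref{lem:path}, and set
\[
\tilde r_i=\min\{\Lambda r_i(\tau),n_i/4\},\qquad\cR_\tau=\prod_i[-\tilde r_i,\tilde r_i].
\]
These boxes increase with $\tau$ and have volume at most $(2\Lambda)^dV^\tau$. Each ratio $\tilde r_i/r_i(\tau)$ lies in $[1/4,\Lambda]$, so
\[
\Phi(\tilde r)\ge(4\Lambda)^{-dL}\Phi(r(\tau))\ge cMW(V)^{-\tau}.
\]
Either one of these ratios equals $\Lambda$, or $\prod_i\tilde r_i=K/4^d$. As $V\le K/\Lambda$, both cases give $\prod_i\tilde r_i\ge4^{-d}\Lambda V^\tau$. Moreover $\tilde r_i\ge\Lambda$. The sub-box of Step 3 for $\tilde r$ therefore has sides at least $4$ and volume at least $C_dV^\tau\ge C_dK/N$. By Lemma~\ref{lem:net}(i), it contains a point of $\cH(N)$ in $\Z^d+\sigma/2$. Now apply \eqref{eq:value}.
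\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Put $E=S/W(K/T)^2$. The claim is trivial when $E$ is bounded by a constant. This covers $N=0$, since then $T\le C$ and $E\le ST^2/K^2\le C$. If $N\ge K$, then $E=ST/K$, and Lemma~\ref{lem:reduce}(ii) with $b=M^2$ and $\nu\ge T/(8K)$ proves the claim.

Now let $1\le N<K$, $V=K/N$ and $W=W(V)$. Since $N\le T\le CN$, \eqref{eq:Wd} gives $E\le CS/W^2$. We may therefore assume that $W^2\le S$. Then
\begin{equation}\label{eq:range}
V\le W\le K^{1-\eta/2},\qquad N\ge K^{\eta/2},\qquad NK^{-2/J}\le s\le2NK^{-2/J}.
\end{equation}
The last inequality uses $2/J\le2\eta/5<\eta/2$. For large $n_0$ we have $V\le K/\Lambda$, so Theorem~\ref{thm:side} applies.

Put $\tau_j=1-j/J$, so that $NV^{j/J}=K/V^{\tau_j}$. For $j<J$, the theorem gives a beam
\[
y_j\in\cH_j\cap\cR_{\tau_j}\qquad\text{with}\qquad\mu(y_j)\ge b_j:=c_2M^2W^{-2\tau_j},
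\]
where $c_2>0$ is a constant. Put $y_J=k^*$. These beams do not depend on the noise, and $y_0\in B_0$. We show that the algorithm follows them.

\emph{If $y_j\in B_j$, then $y_j$ is likely to survive.} By Lemma~\ref{lem:decay}, a beam with $\mu(x)>b_j/2$ satisfies $\Pi(x-v)\le CW^{\tau_j}$ for one of the $L^d$ points $v=(v_{l_11},\dots,v_{l_dd})$. By Lemma~\ref{lem:net}(ii) and \eqref{eq:range}, the number of such beams in $\cH_j$ is at most
\[
C(W/V)^{\tau_j}\log^{d-1}K\le C\frac{NW}{K}\log^{d-1}K\le CNK^{-\eta/2}\log^{d-1}K\le\frac s2
\]
for large $n_0$. Conditionally on the past, Lemma~\ref{lem:reduce}(i) shows that $y_j\notin B_j'$ has probability at most $Ce^{-cb_j}\le Ce^{-cS/W^2}$.

\emph{If $y_j\in B_j'$, then $y_{j+1}\in B_{j+1}$.} Both beams lie in $\cR_{\tau_j}$, so $\Pi(y_{j+1}-y_j)\le C_3V^{\tau_j}$ for a constant $C_3\ge1$. By Lemma~\ref{lem:net}(ii), the number of $x\in\cH_{j+1}$ with $\min_{y\in B_j'}\Pi(x-y)\le C_3V^{\tau_j}$ is at most
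\[
CsV^{1/J}\log^{d-1}K\le CNK^{-1/J}\log^{d-1}K\le N
\]
for large $n_0$. All of them are placed in $B_{j+1}$, including $y_{j+1}$.

It follows that $k^*\in B_J$ except with probability $JCe^{-cS/W^2}$. On that event, Lemma~\ref{lem:reduce}(ii) bounds the error of the last call by $Ce^{-cS}$. Since $W\ge1$ and $J$ is a constant, the total error is at most $Ce^{-cE}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:lower} and \ref{thm:mask}}
Let $\cU=\{u\in\Z^d:0\le u_i<n_i/4\}$, so that $|\cU|\ge K/4^d$. We hide a cluster of paths at a random $u\in\cU$. The restriction to $\cU$ keeps all path directions physically realizable for planar arrays with half-wavelength spacing.

\begin{lem}\label{lem:cm}
Let $F_u$, $u\in\cU$, be responses \eqref{eq:F} with $M^2\ge S$, such that each DFT beam is a correct output for at most $L$ of them. Let $F^\circ$ be a reference response. Suppose that for every $x$ there is a set $U(x)\subseteq\cU$, depending measurably on $x$, with
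\[
|U(x)|\le\frac{|\cU|}{4T},\qquad\frac T{|\cU|}\sum_{u\in\cU\setminus U(x)}\big(|F_u(x)|-|F^\circ(x)|\big)^2\le E.
\]
Then $P^*(T)\ge\frac14e^{-2E}$. If $F^\circ=0$, this also holds for policies that observe complex samples.
\end{lem}
\begin{proof}
Fix a policy with probes $x_t$, and draw $u$ uniformly. Let $\mathbb P$ be the joint law of $u$ and the run of the policy on $F^\circ$. Let $\mathbb Q$ be the joint law when the response at $x$ is $F^\circ(x)$ if $u\in U(x)$, and $F_u(x)$ otherwise.

Complex samples with means $f$ and $f'$ have divergence $|f-f'|^2$. The law of the RSS depends only on the modulus of the mean, so its divergence is at most $(|f|-|f'|)^2$. Under $\mathbb P$ the run is independent of $u$. The chain rule thus gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le E$.

Let $A$ be the event that $u\notin U(x_t)$ for every $t$ and that the output is incorrect for $F_u$. Then $\mathbb P(A)\ge1-\frac14-L/|\cU|\ge\frac12$. Data processing gives
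\[
E\ge\mathbb P(A)\log\frac1{\mathbb Q(A)}-\log2,
\]
so $\mathbb Q(A)\ge\frac14e^{-2E}$. With the same noise and internal randomness, the run under $\mathbb Q$ and the run on $F_u$ agree until a probe has $u\in U(x_t)$. Hence $A$ has the same probability in both. The error on $F_u$, averaged over $u$, is therefore at least $\mathbb Q(A)$.
\end{proof}

For an axis of size $n$ and an integer $1\le a\le L$, define the window
\[
w_{a,n}(x)=\binom{a-1}{\lfloor(a-1)/2\rfloor}^{-1}\sum_{j=0}^{a-1}\binom{a-1}jD_n(x-j).
\]
On the integers modulo $n$, it is supported on $a$ points and has maximum modulus one. Since $D_n(x-j)=(-1)^j\sin(\pi x)/(\pi\psi_n(x-j))$, the window is a constant times $\sin\pi x$ times a finite difference of $1/\psi_n$ of order $a-1$. The derivative of $1/\psi_n$ of that order is at most $C|\psi_n|^{-a}$ in modulus. Hence
\begin{equation}\label{eq:window}
|w_{a,n}(x)|\le C\,|\sin\pi x|\,|x|_n^{-a}\qquad\text{for }|x|_n\ge2a .
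\end{equation}
Together with $|D_n|\le1$, this gives $|w_{a,n}(x)|\le C\br{x}_n^{-a}$ for all $x$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $a\in\mathcal A$, take $F^\circ=0$ and
\[
F_u(x)=\sqrt S\prod_iw_{a_i,n_i}(x_i-u_i),\qquad\omega(x)=\prod_i\br{x_i}_{n_i}^{a_i}.
\]
This channel has $\prod_ia_i\le L$ paths and $M^2=S$. Each DFT beam has a nonzero response for at most $L$ values of $u$. Also $|F_u(x)|^2\le CS/\omega(x-u)^2$.

For (b), take $a=\mathbf1$ and $U(x)=\emptyset$. Parseval's identity gives $\sum_u|F_u(x)|^2\le S$, so Lemma~\ref{lem:cm} applies with $E=4^dST/K$. If probes are confined to $\cK$, the same channels with $U(x)=\{x\}\cap\cU$ and $E=0$ prove Remark~\ref{rem:dft}.

We prove (a) and (c) together. Let $\chi=\log^{d-1}K$ in (a) and $\chi=1$ in (c). Put $V=c_4K/(T\chi)$, with a constant $c_4\in(0,1)$ chosen below. If $V<1$, then (b) implies both claims. Indeed, $ST/K\le S/W(V)^2$ in case (a), where \eqref{eq:Wd} then removes $c_4$, and $c_4<T/K\le1$ in case (c). So let $V\ge1$. We choose $a$ and $Z$ such that, for all $x$ and all $\lambda\ge1$,
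\begin{equation}\label{eq:count}
\#\{u\in\cU:\ \omega(x-u)\le\lambda Z\}\le C_5\lambda V\chi,
\end{equation}
where $C_5$ depends only on $d$ and $L$.

In case (a), let $a$ attain the maximum that defines $W(V)$, and put $Z=W(V)$. If $\Pi(x-u)>\lambda V$, then \eqref{eq:Wa} gives $\omega(x-u)\ge W_a(\Pi(x-u))>\lambda Z$. So \eqref{eq:count} follows from Lemma~\ref{lem:net}(ii).

In case (c), take $a=(m,m+1,\dots,m+1)\in\mathcal A$ and $Z=V^m$. Given $u_2,\dots,u_d$, at most
\[
3(\lambda Z)^{1/m}\prod_{i\ge2}\br{x_i-u_i}_{n_i}^{-(m+1)/m}
\]
values of $u_1$ are counted. The sums over $u_2,\dots,u_d$ are bounded, which gives \eqref{eq:count}.

Set $U(x)=\{u\in\cU:\omega(x-u)\le Z\}$. For $c_4\le4^{-d-1}/C_5$, we have $|U(x)|\le|\cU|/(4T)$. Splitting the remaining $u$ into dyadic ranges of $\omega$ gives
\[
\frac T{|\cU|}\sum_{u\notin U(x)}|F_u(x)|^2\le\frac{CST}K\sum_{j\ge0}\frac{2^{j+1}V\chi}{(2^jZ)^2}\le\frac{CS}{Z^2}.
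\]
Lemma~\ref{lem:cm} now yields (c). With \eqref{eq:Wd} to remove $c_4$, it also yields (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
Take
\[
F^\circ(x)=\tfrac12\sqrt{\gamma S}\,D_K(x+1),\qquad F_u(x)=F^\circ(x)+\iota\sqrt S\,w_{L-1,K}(x-u).
\]
This channel has $L$ paths and $M^2=S$. Only beams in the support of the window can be correct. Put $V=K/(48T)\ge2L$ and $U(x)=\{u\in\cU:|x-u|_K\le V\}$. Then $|U(x)|\le3V\le|\cU|/(4T)$.

Let $u\notin U(x)$. If $x$ is an integer, then $F_u(x)=F^\circ(x)$. Otherwise we use that $F^\circ$ and the window are real, that $|D_K(x+1)|\ge|\sin\pi x|/K$, and \eqref{eq:window}. These give
\[
0\le|F_u(x)|-|F^\circ(x)|\le\frac{S\,w_{L-1,K}(x-u)^2}{2|F^\circ(x)|}\le C\sqrt S\,K\,|x-u|_K^{-(2L-2)}.
\]
Squaring and summing over $u\notin U(x)$ shows that Lemma~\ref{lem:cm} applies with $E=CSK^2V^{-(4L-4)}$.
\end{proof}

\end{document}
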